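\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\calG}{\mathcal G}
\newcommand{\calV}{\mathcal V}
\newcommand{\calC}{\mathcal C}
\newcommand{\calU}{\mathcal U}
\newcommand{\calM}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bL}{\bar\Lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf The Value of a Known Graph in Multivariate Functional Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

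\begin{abstract}
\small
We study how much a known conditional independence graph helps in estimating the covariance of $q$ random functions from $N$ replicates. For scalar variables, a graph of bounded degree lowers the sample size needed for operator norm consistency from order $q$ to order $\log q$. We show that for functional variables this gain can vanish entirely. On certain graphs of bounded degree the minimax rate is $\sqrt{q/N}$, the same as with no graph, and the leading principal component cannot be recovered when $N=o(q)$. This holds for arbitrarily smooth and arbitrarily well-conditioned graphical Gaussian processes. For every graph we give a lower bound in terms of the growth of its neighborhoods, which is sharp up to logarithms on trees and lattices. On complete $b$-ary trees the exact rate is $N^{-\gamma}$, with an explicit $\gamma<1/2$. Partial separability removes these obstructions. Under that assumption, a convex program that conforms exactly to the graph attains the optimal rate $\sqrt{\log q/N}$ on every graph of bounded degree, with an unknown basis and no eigengap condition.
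\end{abstract}

\noindent{\it Keywords:} Conditional independence; Functional data analysis; Gaussian processes; High-dimensional expanders; Minimax rates; Partial separability.

\section{Introduction}\label{sec:intro}

A Gaussian graphical model (GGM) makes it possible to estimate a large covariance matrix from a small sample. With no constraint, consistent estimation of a $q\times q$ covariance matrix in operator norm requires $N\gg q$ observations. When the graph is known, one can use covariance selection \citep{dempster} or estimate each row of the precision matrix from the neighbors of one node \citep{wiesel,meng}. If the degree and the condition number are bounded, the latter method needs only $N\gg\log q$.

The same gain is hoped for when each node is a function, such as the signal from a brain region. Graphical models for such data were developed by \citet{zhu}, \citet{qiao}, \citet{zapata} and \citet{waghmare}, mainly in order to learn an unknown graph. \citet{ggp} constructed graphical Gaussian processes (GP) that conform to a given graph. Markov constraints along the domain of a single curve are studied by \citet{naepels}.

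\citet{dey} posed the problem of estimating the covariance of multivariate functional data when the graph among the variables is known. They assume \emph{partial separability}: in some common basis, the coefficient vectors attached to different basis functions are independent. They apply covariance selection to each coefficient vector and prove consistency for fixed $q$ and a known finite basis. Their experiments suggest that the graph improves estimation, even when partial separability fails. Their application has $q=286$ brain regions and $N=16$ test subjects.

This leaves two questions. Does a known sparse graph make the covariance estimable when $q$ is much larger than $N$? Is partial separability needed for this, or is it only a computational convenience? We are not aware of earlier minimax results on either question.

Our main result is that a sparse graph can be of no help. Theorem~\ref{thm:main} gives graphs of bounded degree on which no estimator improves on the rate $\sqrt{q/N}$ of the sample covariance. A loss also occurs on ordinary graphs. Theorems~\ref{thm:growth} and~\ref{thm:band} determine the rate on trees, and show that a nearly parametric rate is available on a hereditary class of bounded-degree graphs if and only if its neighborhoods grow subexponentially. Theorem~\ref{thm:ps} shows that partial separability restores the rate $\sqrt{\log q/N}$ on all graphs of bounded degree. In the worst case, then, the graph and partial separability together reduce the sample size from $q$ to $\log q$, while neither reduces it alone.

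The lower bounds have two ingredients. The first is that coefficients of very small variance act as unobserved variables. The idea of hiding dependence in the fine structure of a conditioning variable comes from the hardness results for conditional independence testing of \citet{shah} and, for Gaussian functional data, \citet{lundborg}. Those results do not limit covariance estimation. Indeed, in our model each block of the covariance is estimable at a parametric rate, and the blocks decay exponentially with graph distance. The second ingredient, and the main new one, is an exact representation of a global one-factor model as the margin of a well-conditioned GGM of bounded degree (Proposition~\ref{prop:spike}). All proofs are in the Appendix.

\section{Two classes of graphical functional models}\label{sec:models}

\subsection{Graphical Gaussian processes}

Let $H=L^2(\mathcal D)$ for a continuous domain $\mathcal D$, and let $\calG=(\calV,E)$ be a graph on $\calV=\{1,\dots,q\}$, $q\ge2$. Let $w=(w_1,\dots,w_q)$ be a centered Gaussian element of $H^q$ with covariance operator $C=(C_{ij})$. Following \citet{ggp}, $w$ \emph{conforms} to $\calG$ if, for all distinct non-adjacent $i$ and $j$, the processes $w_i$ and $w_j$ are independent given all the other processes.

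We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm. A block operator $X$ has \emph{bandwidth} $k$ if $X_{ij}=0$ whenever $i$ and $j$ are at graph distance more than $k$. It is \emph{local} if it has bandwidth one. For an operator $\Lambda$ on $H$ we put $\bL=I_q\otimes\Lambda$.

\begin{definition}\label{def:class}
Fix $\kappa>1$. The class $\calC(\calG)$ consists of the covariances $C$ of processes that conform to $\calG$ and satisfy
\begin{equation}\label{eq:sandwich}
\bL\preceq C\preceq\kappa\bL\qquad\text{for some }\Lambda\succeq0\text{ with }\tr\Lambda\le1 .
\end{equation}
\end{definition}

The operator $\Lambda$ sets the smoothness of the curves, and $\kappa$ is a condition number for the dependence among them. For example, up to scale, \eqref{eq:sandwich} holds on a bounded domain for a stationary process whose spectral density matrix lies between $fI_q$ and $\kappa fI_q$, where $f$ is a scalar spectral density. Conditional independence has the usual description by zeros of an inverse \citep[compare][]{waghmare}.

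\begin{lemma}\label{lem:rep}
Under \eqref{eq:sandwich}, $C=\bL^{1/2}T\bL^{1/2}$ for a unique self-adjoint $T$ that is the identity on $\ker\bL$, and $I\preceq T\preceq\kappa I$. The process conforms to $\calG$ if and only if $\Omega=T^{-1}$ is local.
\end{lemma}

\subsection{Partial separability and minimax risk}

The process is \emph{partially separable} \citep{zapata} if $C=\sum_l\Sigma_l\otimes\phi_l\phi_l^*$ for an orthonormal basis $(\phi_l)$ of $H$ and $q\times q$ matrices $\Sigma_l$. Let $\calC^{ps}(\calG)$ be the set of partially separable members of $\calC(\calG)$. The basis is not assumed to be known.

We observe independent copies $X_1,\dots,X_N$ of $w$, with sample covariance $S=N^{-1}\sum_iX_iX_i^*$. The minimax risk is
\[
R_N(\calG)=\inf_{\widehat C}\ \sup_{C\in\calC(\calG)}\E\|\widehat C-C\|,
\]
where the estimator may use $\calG$ and $\kappa$. We define $R^{ps}_N(\calG)$ in the same way over $\calC^{ps}(\calG)$. The operator norm is the loss that controls principal component analysis and the variances of all linear summaries of the curves. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\kappa$ unless stated otherwise.

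\section{Limits of graph-constrained analysis}\label{sec:theory}

\subsection{Graphical GP and latent variables}

We first connect graphical GP to finite-dimensional GGM with unobserved variables at the nodes.

\begin{definition}\label{def:real}
A $q\times q$ matrix $\Psi$ is \emph{realizable} on $\calG$ with $p$ latent variables if there is a vector $(Y,h)\sim N_{q+p}(0,\Gamma)$ such that:
\begin{enumerate}
\item $\Cov(Y)=\Psi$ and $I\preceq\Gamma\preceq\kappa I$;
\item each coordinate is placed at a node, with $Y_j$ at node $j$, and $\Gamma^{-1}$ vanishes on pairs of coordinates placed at distinct non-adjacent nodes.
\end{enumerate}
\end{definition}

Write $\Psi^\circ$ for the off-diagonal part of $\Psi$. For $s\in\{\pm1\}^q$, write $\Psi_s=\diag(s)\Psi\diag(s)$.

\begin{lemma}\label{lem:hide}
Let $\Psi$ be realizable on $\calG$ with $p$ latent variables. Fix an integer $M\ge1$ and an operator $\Lambda=\sum_l\lambda_l\phi_l\phi_l^*$ with orthonormal $\phi_l$, $\lambda_1\ge\lambda_2\ge\dots>0$ and $\tr\Lambda\le1$. There are covariances $C_{s,u}\in\calC(\calG)$, indexed by $s\in\{\pm1\}^q$ and by $u$ in a finite set, that satisfy \eqref{eq:sandwich} with this $\Lambda$ and have the following properties.
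\begin{enumerate}
\item[(a)] The vector $(\langle w_j,\phi_1\rangle)_{j\le q}$ has covariance $\lambda_1\Psi_s$, and
\[
\|C_{s,u}-\bL-\lambda_1(\Psi_s-I)\otimes\phi_1\phi_1^*\|\le3\kappa M^{-1/2}.
\]
\item[(b)] If $s$ has any distribution, and $u$ is uniform and independent of $s$, then the mutual information between $s$ and $(X_1,\dots,X_N)$ is at most
\[
\tfrac12\kappa N\|\Psi^\circ\|_F^2+2\kappa^2N^2p/M .
\]
\item[(c)] Let $\calU\subset\calV$ have $n\ge1$ elements, and let $x$ be a unit vector that vanishes on $\calU$ and has $(\Psi x)_j=\theta/\sqrt n$ for all $j\in\calU$. If $8\kappa N\|\Psi^\circ\|_F^2\le n$ and $M\ge32\kappa^2N^2p/n$, then every estimator has $\max_{s,u}\E\|\widehat C-C_{s,u}\|\ge\lambda_1\theta/4$.
\end{enumerate}
\end{lemma}

Each latent variable is spread, with unknown signs, over $M$ basis coefficients of its node. It is a linear functional of the curve, so the process conforms to the graph exactly. However, $N$ replicates do not suffice to find that functional.

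\subsection{Sparse graphs that do not help}

A one-factor model in which all variables have the same loading has a complete conditional independence graph. Treating the factor as a latent variable creates a node of degree $q$. The next result shows that the factor can instead be produced by weak local interactions.

\begin{proposition}\label{prop:spike}
For every $\kappa>1$ there are $d<\infty$, $\beta_0\in(0,1]$, and graphs of maximum degree at most $d$ with arbitrarily large $q$, with the following property. For every $\beta\in[0,\beta_0]$ there is $\alpha\ge1$ such that
\[
\Psi=\alpha I_q+\beta\,\one\one^\top/q
\]
is realizable on the graph. The number of latent variables at each node is bounded by an absolute constant.
\end{proposition}

The matrix $\one\one^\top/q$ has vanishing entries and norm one. On an expander graph it can be approximated by banded matrices; it is the ``ghost'' projection of coarse geometry \citep{hls}. An approximation is not enough here, because its error would reveal the signs $s$ to the statistician. We obtain an exact formula by using two-dimensional expanders \citep{ko} and the spectral gap estimate of \citet{garland}.

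\begin{theorem}\label{thm:main}
For every $\kappa>1$ there are $d<\infty$, $g_0>0$, and graphs $\calG$ of maximum degree at most $d$ with arbitrarily large $q$, such that the following hold for all $N\ge1$.
\begin{enumerate}
\item[(a)] With $K_q$ the complete graph,
\[
R_N(\calG)\asymp R_N(K_q)\asymp\min\{1,\sqrt{q/N}\}.
\]
\item[(b)] For every estimator $\widehat\psi$ with values in the unit sphere of $H^q$, there is $C\in\calC(\calG)$ whose two largest eigenvalues differ by at least $g_0$ and whose leading eigenfunction $\psi$ satisfies
\[
\E\langle\widehat\psi,\psi\rangle^2\le4\kappa N/q .
\]
\end{enumerate}
If $\kappa$ exceeds an absolute constant, then (a) also holds for a family of graphs of maximum degree three.
\end{theorem}

Part (b) says that the inconsistency of principal components in high dimensions \citep{johnstone} persists under the graphical constraint, for every method. The lower bounds hold when $\Lambda$ is any fixed and known operator of infinite rank, with the constant in (a) and the gap $g_0$ proportional to $\|\Lambda\|$. Smoothness of the curves therefore does not help. In the examples for (a), all but the first $O(N^2)$ coefficients of each curve are independent noise.

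\subsection{Neighborhood growth}

Let $V(k)$ be the largest number of nodes in a ball of radius $k$ in $\calG$. Define
\begin{equation}\label{eq:rate}
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\sigma_k=\sqrt{\frac{V(k)+\log q}{N}},\qquad
\varepsilon_N(\calG)=\max_{k\ge0}\ \min\{\rho^k,\sigma_k\}.
\end{equation}

\begin{theorem}\label{thm:growth}
For every graph $\calG$ and every $N\ge1$,
\[
R^{ps}_N(\calG)\gtrsim\min\{1,\sqrt{\log q/N}\}\qquad\text{and}\qquad R_N(\calG)\gtrsim\varepsilon_N(\calG).
\]
\end{theorem}

In a scalar GGM, the variances and the covariances on edges determine all other covariances in a stable way. Theorem~\ref{thm:growth} shows that this stability is lost for functions. A dependence of size $\rho^k$ at distance $k$ may have to be estimated directly, at the cost of about $V(k)$ parameters per node.

\section{Estimation}\label{sec:methods}

\subsection{Banding along the graph}

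On a general graph one can keep the blocks of $S$ within a given graph distance, in analogy with \citet{bickel} and \citet{czz}. On a tree a finer rule removes a logarithmic loss. It splits each path at its highest point, a device familiar from \citet{haagerup}.

\begin{algo}[Banding on a tree]\label{alg:tree}\leavevmode
\begin{enumerate}
\item Root the tree. Say that a pair $(i,j)$ has type $(a,a')$ if $i$ and $j$ lie $a$ and $a'$ levels below their nearest common ancestor.
\item Set $\widehat C_{ij}=S_{ij}$ if the type of $(i,j)$ satisfies $\sigma_{\max(a,a')}\le\rho^{a+a'}$. Otherwise set $\widehat C_{ij}=0$.
\end{enumerate}
\end{algo}

A banded estimate can be made to conform to $\calG$ by replacing it with a nearly closest element of $\calC(\calG)$. Up to an arbitrarily small term, this at most doubles the error.

\begin{theorem}\label{thm:band}\leavevmode
\begin{enumerate}
\item[(a)] For every graph and every $k\ge0$, $R_N(\calG)\lesssim V(k)\{\rho^k+\sqrt{\log q/N}\}$.
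\item[(b)] For every tree, Algorithm~\ref{alg:tree} has risk $\lesssim\log^2(2N)\,\varepsilon_N(\calG)$ over $\calC(\calG)$.
\item[(c)] Let $\calG$ be a complete $b$-ary tree, $b\ge2$, and put
\[
\gamma=\frac{\log(1/\rho)}{2\log(1/\rho)+\log b}<\frac12 .
\]
If $N\le q\le\exp(N^{1/2-\gamma})$, then $R_N(\calG)\asymp N^{-\gamma}$, with constants depending on $\kappa$ and $b$. Algorithm~\ref{alg:tree} attains this rate.
\end{enumerate}
\end{theorem}

For a binary tree with $\kappa=9$ the rate is $N^{-1/3}$, and $\gamma\to0$ as $\kappa\to\infty$. So the parametric rate is lost even on decomposable graphs. On a lattice, part (a) gives the parametric rate up to logarithms. The following result locates the boundary between the two cases.

\begin{corollary}\label{cor:iff}
Let $\mathbb G$ be a class of graphs of bounded degree that is closed under induced subgraphs, and let $\bar V(k)$ be the largest value of $V(k)$ in the class. The following are equivalent.
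\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there is $c_\epsilon$ such that $R_N(\calG)\le c_\epsilon N^\epsilon\sqrt{\log q/N}$ for all $N$ and all $\calG\in\mathbb G$ with $q\ge2$.
\item[(ii)] $\bar V(k)^{1/k}\to1$ as $k\to\infty$.
\end{enumerate}
\end{corollary}

\subsection{Optimal estimation under partial separability}

Under partial separability, $\Lambda$ can be chosen so that $\bL$ commutes with $\Omega$. Then
\begin{equation}\label{eq:moment}
\Omega C=C\Omega=\bL .
\end{equation}
This equation is linear in $(\Omega,\Lambda)$ and does not involve the basis. We fit it directly, in the spirit of the constrained precision matrix estimator of \citet{clime}. Write $|X|=\max_{i,j}\|X_{ij}\|_F$.

\begin{algo}[Graph-constrained estimation without a basis]\label{alg:ps}\leavevmode
\begin{enumerate}
\item Let $H_0\subset H$ be a finite-dimensional subspace such that $H_0^q$ contains the range of $S$, for instance the span of the observed curves.
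\item Minimize $|\Omega S-I_q\otimes\Lambda|$ over operators $\Lambda\succeq0$ on $H_0$ and local self-adjoint operators $\Omega$ on $H_0^q$ with $\kappa^{-1}I\preceq\Omega\preceq I$. Let $(\widehat\Omega,\widehat\Lambda)$ be a minimizer.
\item Put $L=I_q\otimes(\widehat\Lambda+N^{-1}I_{H_0})^{1/2}$. Return $\widehat C=L\widehat\Omega^{-1}L$, extended by zero to $H^q$.
\end{enumerate}
\end{algo}

Step 2 is a finite-dimensional semidefinite program. There is no truncation level to choose.

\begin{theorem}\label{thm:ps}
Let $\calG$ have maximum degree at most $d$. The output of Algorithm~\ref{alg:ps} is the covariance of a process that conforms to $\calG$. For every $C\in\calC^{ps}(\calG)$ and every self-adjoint input $S$ of finite rank,
\begin{equation}\label{eq:det}
\|\widehat C-C\|\le11\kappa^3(d+1)^2\,|S-C|+\kappa/N .
\end{equation}
Moreover, with constants depending on $\kappa$ and $d$,
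\[
R^{ps}_N(\calG)\asymp\min\{1,\sqrt{\log q/N}\},
\]
and the algorithm applied to the sample covariance attains this rate when $N\ge\log q$.
\end{theorem}

The bound \eqref{eq:det} is deterministic. For curves observed on a grid or with noise, any self-adjoint pilot estimate of finite rank can replace $S$. Its largest blockwise error then bounds the error for the whole operator, with no factor depending on $q$.

\section{Discussion}

We have shown that the benefit of a known graph for functional data depends on more than its sparsity. Without partial separability the benefit is nearly complete on lattices, partial on trees, and absent on some graphs of bounded degree. With partial separability it is as large as for scalar data. The assumption matters because it prevents coefficients of negligible variance from carrying dependence between the leading coefficients. The robustness to its failure that \citet{dey} observe with ten variables therefore cannot hold uniformly over large sparse graphs, for any method.

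These are worst-case statements. The graphs in Theorem~\ref{thm:main} are special, and we do not claim that brain networks resemble them. Our examples would also be excluded by assuming that cross-correlations decay uniformly along the basis. We have not determined the rate for every graph; random regular graphs are a natural next case. We have also not optimized the dependence on $d$ in Theorem~\ref{thm:ps}, or studied the algorithms numerically.

\appendix

\section{Preliminaries and proof of Lemma~\ref{lem:rep}}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Let $H_\Lambda$ be the closure of the range of $\Lambda$. By \eqref{eq:sandwich}, the formula $\langle T\bL^{1/2}f,\bL^{1/2}f'\rangle=\langle Cf,f'\rangle$ defines a unique operator on $H_\Lambda^q$, and $I\preceq T\preceq\kappa I$. Extend it by the identity.

The map $\langle f,w\rangle\mapsto\bL^{1/2}f$ extends to an isometry from the Gaussian space of $w$ onto $H_\Lambda^q$ with the inner product $\langle T\cdot,\cdot\rangle$. The corresponding norm is equivalent to the usual one, so the closed span of $w_j$ is mapped onto the $j$th coordinate subspace. Gaussian conditioning is orthogonal projection. Hence, for $A=\{i,j\}$ and $B=\calV\setminus A$, the conditional covariance of $w_A$ given $w_B$ is represented by
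\[
T_{AA}-T_{AB}T_{BB}^{-1}T_{BA}=(\Omega_{AA})^{-1}.
\]
This operator is block diagonal if and only if $\Omega_{ij}=0$.
\end{proof}

The proof does not use the normalization $\tr\Lambda\le1$. We next record three standard bounds for $C\in\calC(\calG)$. Note that $\|C\|\le\kappa$ and $\tr C_{jj}\le\kappa$. In particular, the zero estimator has risk at most $\kappa$.

\emph{Operator norm concentration.} Corollary~2 of \citet{kl} states that, for a centered Gaussian element with covariance $\Sigma$ and for $t\ge1$, the sample covariance has error at most
\[
c\|\Sigma\|\max\{\sqrt{r/N},\ r/N,\ \sqrt{t/N},\ t/N\},\qquad r=\tr\Sigma/\|\Sigma\|,
\]
with probability at least $1-e^{-t}$. Consider at most $q$ sets $A\subset\calV$, each of size at most $m$. A union bound and integration of the tail give
\begin{equation}\label{eq:kl}
\E\max_A\|(S-C)_{AA}\|\lesssim\sqrt{(m+\log q)/N}\qquad\text{if }m+\log q\le2N .
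\end{equation}

\emph{Blockwise concentration.} Bernstein's inequality in Hilbert space \citep[Theorem~3.3]{pinelis} applies to independent centered $\xi_1,\dots,\xi_N$ with $\E\|\xi_i\|^m\le m!\,B^m$ for all $m\ge2$. It states that their average has norm above $t$ with probability at most $2\exp\{-Nt^2/(4B^2+2Bt)\}$. We have $\E\|w_j\|^{2m}\le m!\,(2\kappa)^m$, so $w_iw_j^*-C_{ij}$ satisfies the hypothesis in the Frobenius norm with $B=4\kappa$. Hence
\begin{equation}\label{eq:hs}
\E|S-C|\lesssim\sqrt{\log q/N}\qquad\text{if }\log q\le N .
\end{equation}

\emph{Banded approximation.} This is the argument of \citet{demko}. A rescaled Chebyshev polynomial gives a polynomial $\pi_k$ of degree $k$ with $|1-x\pi_k(x)|\le2\rho^{k+1}$ on $[1/\kappa,1]$. Thus $C^{(k)}=\bL^{1/2}\pi_k(\Omega)\bL^{1/2}$ has bandwidth $k$ and
\begin{equation}\label{eq:cheb}
\|C-C^{(k)}\|\le2\kappa\rho^{k+1}.
\end{equation}
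This also holds for $k=-1$, with $C^{(-1)}=0$.

\section{Proof of Lemma~\ref{lem:hide}}

\begin{proof}
Let $\Gamma_s$ be the covariance of $(\diag(s)Y,h)$. It realizes $\Psi_s$. For each latent variable $e$, reserve a set $B_e$ of $M$ indices $l\ge2$. At each node these sets are disjoint and chosen consecutively. Let $u=(u_e)$, where $u_e\in\{\pm M^{-1/2}\}^{B_e}$.

Define an isometry $\Phi_u:\mathbb R^{q+p}\to H^q$ as follows. The coordinate of $Y_j$ goes to $\phi_1$ at node $j$. The coordinate of $e$ goes to $\sum_{l\in B_e}u_{el}\phi_l$ at the node of $e$. Put
\[
T_{s,u}=I+\Phi_u(\Gamma_s-I)\Phi_u^*,\qquad C_{s,u}=\bL^{1/2}T_{s,u}\bL^{1/2}.
\]
Then $I\preceq T_{s,u}\preceq\kappa I$, and $T_{s,u}^{-1}=I+\Phi_u(\Gamma_s^{-1}-I)\Phi_u^*$ is local. By Lemma~\ref{lem:rep}, $C_{s,u}\in\calC(\calG)$.

(a) The first claim follows from the definition. The columns of $\bL^{1/2}\Phi_u$ are orthogonal. Those belonging to $Y$ have squared norm $\lambda_1\le1$, and the others have squared norm $M^{-1}\sum_{l\in B_e}\lambda_l\le M^{-1}$. So each of the three blocks of $\Gamma_s-I$ that involve $h$ contributes at most $\kappa M^{-1/2}$ in norm.

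(b) The matrix $\Gamma_s-(0\oplus I_p)$ is positive semidefinite. Let $(Y',h')$ be Gaussian with this covariance. Comparing covariances shows that the standardized coefficients $\lambda_l^{-1/2}\langle w_j,\phi_l\rangle$ can be generated as follows. Those with $l=1$ equal $Y'$. Those in block $e$ equal $h'_eu_e$ plus independent standard normal noise. All others are independent standard normal, and can be discarded.

Let $z_e\in\mathbb R^N$ collect the $N$ replicates of $h'_e$. Condition on $s$ and on all replicates of $(Y',h')$, and average over $u$. The blocks are then independent, and block $e$ is a mixture of standard normal $M\times N$ matrices shifted by $u_ez_e^\top$. Let $u_e'$ be an independent copy of $u_e$. Since $\mathrm{KL}\le\log(1+\chi^2)$, the Kullback--Leibler divergence of this mixture from pure noise is at most
\[
\log\E\exp\big(\|z_e\|^2\,u_e^\top u_e'\big)=M\log\cosh\big(\|z_e\|^2/M\big)\le\frac{\|z_e\|^4}{2M}.
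\]
Also $\E\|z_e\|^4\le3\kappa^2N^2$.

Let $P_0$ be the law under which the first coefficients are $N(0,\diag\Psi)$ and all others are independent standard normal. It does not depend on $s$. By the chain rule and convexity, the divergence from $P_0$ of the law of the data given $s$ is at most
\[
N\,\mathrm{KL}\{N(0,\Psi_s)\,\|\,N(0,\diag\Psi)\}+2\kappa^2N^2p/M .
\]
Let $1+\mu_i$ be the eigenvalues of the correlation matrix of $\Psi_s$. They are at least $1/\kappa$, and $\sum_i\mu_i^2\le\|\Psi^\circ\|_F^2$ because $\Psi_{jj}\ge1$. The Gaussian divergence is therefore
\[
\tfrac12\sum_i\{\mu_i-\log(1+\mu_i)\}\le\tfrac12\sum_i\frac{\mu_i^2}{1+\mu_i}\le\tfrac12\kappa\|\Psi^\circ\|_F^2 .
\]
Mutual information is at most the average divergence from any fixed law, which proves (b).

(c) Take $s_j=1$ outside $\calU$, and independent uniform signs on $\calU$. By (b), the mutual information is at most $n/8$. The signs are independent, so the informations $\mathcal I_j$ between $s_j$ and the data also sum to at most $n/8$. By Pinsker's inequality, any guess of $s_j$ is wrong with probability at least $1/2-\sqrt{\mathcal I_j/2}$. By Jensen's inequality, the fraction $f$ of wrong guesses on $\calU$ has $\E f\ge1/4$.

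Given $\widehat C$, let $\widehat\Psi_{ij}=\lambda_1^{-1}\langle\phi_1,\widehat C_{ij}\phi_1\rangle$, and guess $s_j$ by the sign of $(\widehat\Psi x)_j$. Since $(\Psi_sx)_j=s_j\theta/\sqrt n$ on $\calU$,
\[
\|\widehat C-C_{s,u}\|\ge\lambda_1\|(\widehat\Psi-\Psi_s)x\|\ge\lambda_1\theta\sqrt f\ge\lambda_1\theta f .
\]
Taking expectations proves (c).
\end{proof}

In what follows we may take $\lambda_l=2^{-l}$, so that Lemma~\ref{lem:hide}(c) gives $R_N(\calG)\ge\theta/8$.

\section{Proof of Proposition~\ref{prop:spike}}

We use Theorem~1.4 of \citet{ko}, in dimension two and over the field with $25$ elements. It provides an absolute constant $Q$ and finite two-dimensional simplicial complexes, with arbitrarily many vertices, that have the following properties.
\begin{enumerate}
\item Each vertex lies in exactly $Q$ triangles, and each edge $e$ lies in $m_e\ge1$ triangles.
\item The random walk on the vertices with edge weights $m_e$ has second largest eigenvalue at most $1/4$.
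\item For each vertex $i$, the simple random walk on its link has second largest eigenvalue at most $1/4$. The link is the graph on the neighbors of $i$ in which $j$ and $k$ are joined when $\{i,j,k\}$ is a triangle.
\end{enumerate}

\begin{proof}
Take such a complex, with vertex set $\calV$. An edge function is an antisymmetric function $h(i,j)=-h(j,i)$ on oriented edges, with $\|h\|^2$ summed over unoriented edges. Define
\[
(A_0f)(i,j)=f(j)-f(i),\qquad(A_1h)(i,j,k)=h(i,j)+h(j,k)+h(k,i),
\]
with one orientation fixed for each triangle. Then $A_1A_0=0$. Put
\[
\Delta=A_0A_0^\top+A_1^\top A_1,\qquad\Pi=I_q-\one\one^\top/q .
\]

\emph{Step 1: the spectrum of $\Delta$ lies in a fixed interval $[c_0,c_1]\subset(0,\infty)$.} This is the argument of \citet{garland}. The upper bound holds because all degrees are bounded. For $f\perp\one$, property 2 gives
\[
Q\|A_0f\|^2\ge\sum_em_e(A_0f)_e^2\ge\tfrac34\|f\|^2 .
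\]
Hence $\Delta\succeq3/(4Q)$ on the range of $A_0$, which is an invariant subspace.

Now let $h$ be orthogonal to that range. Project in the inner product weighted by $m_e$ to get $\tilde h=h-A_0f$ with $\sum_jm_{ij}\tilde h(i,j)=0$ for every $i$. Then $\|\tilde h\|\ge\|h\|$ and $A_1\tilde h=A_1h$. The degree of $j$ in the link of $i$ is $m_{ij}$, so property 3 gives
\[
\sum_{\{j,k\}:\ \{i,j,k\}\text{ a triangle}}\{\tilde h(i,j)-\tilde h(i,k)\}^2\ge\tfrac34\sum_jm_{ij}\tilde h(i,j)^2 .
\]
Sum over $i$. A triangle around which $\tilde h$ takes the values $x,y,z$ contributes
\[
(x+y)^2+(y+z)^2+(z+x)^2=(x+y+z)^2+x^2+y^2+z^2
\]
to the left side. Thus $\|A_1\tilde h\|^2+\sum_em_e\tilde h_e^2\ge\frac32\sum_em_e\tilde h_e^2$. It follows that $\|A_1h\|^2\ge\|h\|^2/2$, which completes this step.

\emph{Step 2: an exact formula for $\Pi$.} From $\Delta A_0=A_0A_0^\top A_0$ we get $(A_0^\top\Delta^{-1}A_0)A_0^\top A_0=A_0^\top A_0$. The range of $A_0^\top A_0$ is $\one^\perp$, and $A_0\one=0$. Therefore
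\[
A_0^\top\Delta^{-1}A_0=\Pi .
\]
Let $t\in(0,1/2]$, to be chosen below. Choose a polynomial $\pi$ with $|x\pi(x)^2-1|\le t^3$ on $[c_0,c_1]$, and put
\[
W=\Delta\,\pi(\Delta)^2,\qquad D=\pi(\Delta)A_0,\qquad B=I+t^{-2}(W-I).
\]
Then
\begin{equation}\label{eq:exact}
D^\top W^{-1}D=\Pi,\qquad\|W-I\|\le t^3,\qquad\|B-I\|\le t,\qquad\|D\|^2\le\|W\|\le2 .
\end{equation}

\emph{Step 3: the Gaussian model.} Let $\zeta$ and $\xi$ be standard normal vertex functions, $\xi'$ a standard normal edge function, and $h\sim N(0,B^{-1})$ an edge function, all independent. For $0\le a\le t^2$, define $g$ and $Y$ by
\[
Wg=tD\zeta+tBh+\sqrt{1-t^2}\,\xi',\qquad Y=\xi+a\,(t^{-1}\zeta-D^\top g).
\]
The vector $\eta=tBh+\sqrt{1-t^2}\,\xi'$ has covariance $t^2B+(1-t^2)I=W$. By \eqref{eq:exact}, $D^\top g=t\Pi\zeta+D^\top W^{-1}\eta$, and the last term has covariance $\Pi$. Hence
\begin{equation}\label{eq:covY}
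\Cov(Y)=I+a^2\{(t^{-1}I-t\Pi)^2+\Pi\}=(1+a^2t^{-2})I-a^2(1-t^2)\Pi .
\end{equation}
This is a multiple of $I$ plus $a^2(1-t^2)\one\one^\top/q$.

The precision matrix $K$ of $(Y,\zeta,h,g)$ is the matrix of the quadratic form
\[
\|\zeta\|^2+h^\top Bh+\frac{\|Wg-tD\zeta-tBh\|^2}{1-t^2}+\|y-at^{-1}\zeta+aD^\top g\|^2 .
\]
By \eqref{eq:exact} and $a\le t^2$, we have $\|K-I\|\le ct$ for an absolute constant $c$. Fix $t$ with $ct<1$ and $(1+ct)/(1-ct)\le\kappa$. Then $\Gamma=(1+ct)K^{-1}$ satisfies $I\preceq\Gamma\preceq\kappa I$.

\emph{Step 4: the graph.} Place $Y_j$ and $\zeta_j$ at $j$, and place $h_e$ and $g_e$ at one endpoint of $e$. The matrix $\Delta$ couples only edges that share a vertex. So $K$ couples only coordinates whose nodes are within distance $r$ in the complex, where $r$ depends only on the degree of $\pi$, and hence only on $\kappa$. Let $\calG$ join all pairs of vertices within distance $r$. Its degree is bounded in terms of $\kappa$, and it does not depend on $a$.

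As $a$ ranges over $[0,t^2]$, the coefficient $\beta=(1+ct)a^2(1-t^2)$ takes every value in $[0,\beta_0]$, where $\beta_0=t^4(1-t^2)$. Finally, $\alpha\ge1$ because $\Gamma\succeq I$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take the graphs and matrices $\Psi$ of Proposition~\ref{prop:spike}. Note that $\|\Psi^\circ\|_F\le\beta$.

(a) The sample covariance when $q\le N$, and the zero estimator otherwise, give
\[
R_N(\calG)\le R_N(K_q)\lesssim\min\{1,\sqrt{q/N}\}
\]
by \eqref{eq:kl}. For the lower bound, let $\calU$ consist of $n=\lfloor q/2\rfloor\ge q/3$ nodes, and let $x$ be the normalized indicator of its complement. Then $(\Psi x)_j=\theta/\sqrt n$ on $\calU$, with $\theta=\beta\sqrt{n(q-n)}/q\ge\beta/3$. Choose
\[
\beta=\min\Big\{\beta_0,\sqrt{q/(24\kappa N)}\Big\}.
\]
Lemma~\ref{lem:hide}(c) gives $R_N(\calG)\ge\beta/24$. Since $p=O(q)$, it suffices to take $M=O(N^2)$.

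(b) Take $\beta=\beta_0$, and let $s$ be uniform on $\{\pm1\}^q$. The operator $\bL+\lambda_1(\Psi_s-I)\otimes\phi_1\phi_1^*$ has leading eigenfunction $\psi_s=q^{-1/2}(s_1\phi_1,\dots,s_q\phi_1)$. Its two largest eigenvalues are $\lambda_1(\alpha+\beta_0)$ and $\lambda_1\alpha$. By Lemma~\ref{lem:hide}(a), as $M\to\infty$, the leading eigenfunction of $C_{s,u}$ tends to $\pm\psi_s$ and its eigengap tends to $\lambda_1\beta_0$, uniformly in $(s,u)$. Put $g_0=\lambda_1\beta_0/2$.

Write $\langle\widehat\psi,\psi_s\rangle=q^{-1/2}v^\top s$, where $v$ is a function of the data and $\|v\|\le1$. For fixed $v$, the variable $v^\top s$ is sub-Gaussian with variance proxy one, so $\E\exp\{(v^\top s)^2/4\}\le\sqrt2$. The Donsker--Varadhan inequality and Lemma~\ref{lem:hide}(b) give
\[
\tfrac14\E(v^\top s)^2\le\tfrac12\kappa N+2\kappa^2N^2p/M+\log\sqrt2 .
\]
For large $M$, the average of $\E\langle\widehat\psi,\psi\rangle^2$ over $(s,u)$ is therefore at most $(2\kappa N+2)/q\le4\kappa N/q$. Some $C_{s,u}$ does no better than this average.

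\emph{Degree three.} Start from the model of Proposition~\ref{prop:spike} for $\kappa=2$. Write $z$ for the vector of all its coordinates and $K$ for its precision matrix. Replace each node by a path of $d$ nodes, and attach its incident edges to distinct nodes of this path. The new graph has $dq$ nodes and maximum degree three. Move the old coordinates to the first node of their path, and give each of the other nodes an independent standard normal observed coordinate.

Put $\ell=2d$. For each pair of distinct coordinates $\{e,f\}$ with $K_{ef}\ne0$, join their nodes by a walk of $\ell$ steps, allowing pauses. Place new latent variables $v_1,\dots,v_{\ell-1}$ along the walk. With
\[
v_0=|K_{ef}|^{1/2}z_e,\qquad v_\ell=-\sign(K_{ef})\,|K_{ef}|^{1/2}z_f,
\]
add to $z^\top Kz$ the quadratic form
\[
\ell\sum_{i=1}^\ell(v_i-v_{i-1})^2-(v_\ell-v_0)^2=\ell\sum_{i=1}^\ell(\tilde v_i-\tilde v_{i-1})^2,\qquad\tilde v_i=v_i-v_0-\frac i\ell(v_\ell-v_0).
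\]
The left side cancels the term $2K_{ef}z_ez_f$, so the new precision matrix respects the new graph. The right side is a fixed positive definite form in $\tilde v_1,\dots,\tilde v_{\ell-1}$, so the law of $z$ is unchanged.

Each coordinate lies in a bounded number of pairs, and $|K_{ef}|\le1$. Thus the map $(z,v)\mapsto(z,\tilde v)$ and its inverse have bounded norms. The spectrum of the new covariance therefore lies in a fixed compact subinterval of $(0,\infty)$. After multiplication by an absolute constant $c_2$, it realizes $c_2(\Psi\oplus I)$ for every $\kappa$ above an absolute constant. The proof of (a) now applies with the same $\calU$ and $x$, and with $c_2\beta$ in place of $\beta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:growth}}

\begin{proof}
For the first bound, take $\Sigma_l=0$ for $l\ge2$. Compare $\Sigma_1=I$ with the $q$ alternatives $\Sigma_1=I+\theta e_je_j^\top$, where $\theta=\min\{\kappa-1,1/2,\sqrt{\log q/N}\}$. All these models lie in $\calC^{ps}(\calG)$. The $\chi^2$ divergence of the uniform mixture of the alternatives from the null is
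\[
q^{-1}\{(1-\theta^2)^{-N/2}-1\}\le q^{-1}e^{N\theta^2}\le1 .
\]
So the total variation distance is at most $1/2$, and Le Cam's method gives $R_N^{ps}(\calG)\ge\theta/8$.

Since $R_N\ge R_N^{ps}$, it remains to show that $R_N(\calG)\gtrsim\min\{\rho^k,\sqrt{n/N}\}$ whenever $n=V(k)-1\ge1$. Let $o$ be the center of a largest ball of radius $k$, and let $\calU$ be the set of its other $n$ nodes. For each $j\in\calU$, choose a walk of exactly $k$ steps from $o$ to $j$, allowing pauses. Place $k-1$ new latent variables along it. This gives $n$ chains of variables, running from $Y_o$ to the $Y_j$ and sharing only $Y_o$.

For $\tau\in[0,1]$, let $J$ be the weighted adjacency matrix of these chains, with weight $\tau/\sqrt n$ on the first link of each chain and weight one on the others. The remaining $Y_j$ have zero rows in $J$. Consider vectors on the chains that depend only on the distance from $Y_o$. In the natural orthonormal basis of this subspace, $J$ acts as the adjacency matrix $J_\tau$ of a path with weights $\tau,1,\dots,1$. On the orthogonal complement it is a direct sum of unweighted paths and zeros. Hence $\|J\|\le2$, and
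\[
\Gamma^{-1}=(1+\rho)^{-2}\{(1+\rho^2)I-\rho J\}
\]
has spectrum in $[(1-\rho)^2/(1+\rho)^2,1]=[1/\kappa,1]$. So $\Psi=\Cov(Y)$ is realizable.

For $j\in\calU$, Cramer's rule gives $\Psi_{oj}=\theta/\sqrt n$, where
\[
\theta=\frac{(1+\rho)^2\,\tau\rho^k}{\det\{(1+\rho^2)I-\rho J_\tau\}} .
\]
At $\tau=1$ the determinant is $\sum_{i=0}^{k+1}\rho^{2i}\le(1-\rho^2)^{-1}$. By continuity, we can choose $\tau$ so that
\[
\theta=\min\Big\{(1-\rho^2)\rho^k,\sqrt{n/(24\kappa N)}\Big\}\le1 .
\]
The chains are independent given $Y_o$. So for distinct $i,j\in\calU$ we have $0\le\Psi_{ij}=\Psi_{oi}\Psi_{oj}/\Psi_{oo}\le\theta^2/n$. Therefore $\|\Psi^\circ\|_F^2\le2\theta^2+\theta^4\le3\theta^2$. Lemma~\ref{lem:hide}(c), with $x=e_o$, gives $R_N(\calG)\ge\theta/8$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:band} and Corollary~\ref{cor:iff}}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
(a) We may assume $\log q\le N$, since otherwise the zero estimator suffices. Let $\mathcal B_k$ set to zero all blocks at distance more than $k$. The Schur test gives $\|\mathcal B_kX\|\le V(k)\max_{i,j}\|X_{ij}\|$. Write
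\[
\mathcal B_kS-C=\mathcal B_k(S-C)+\mathcal B_k(C-C^{(k)})-(C-C^{(k)}),
\]
and apply \eqref{eq:hs} and \eqref{eq:cheb}.

(b) Let $\calM_{aa'}$ keep the blocks of type $(a,a')$, and let $D_{v,a}$ be the set of descendants exactly $a$ levels below $v$. The pairs of this type with nearest common ancestor $v$ form the rectangle $D_{v,a}\times D_{v,a'}$, less the subrectangles lying below a common child of $v$. Those subrectangles have disjoint rows and disjoint columns. So do the rectangles for different $v$. Hence
\[
\|\calM_{aa'}X\|\le2\max_v\|X_{D_{v,a},D_{v,a'}}\|\le2\|X\| .
\]
Pairs of type $(a,a')$ are at distance $a+a'$, so $\calM_{aa'}C^{(a+a'-1)}=0$. By \eqref{eq:cheb}, $\|\calM_{aa'}C\|\le4\kappa\rho^{a+a'}$.

Both $D_{v,a}$ and $D_{v,a'}$ lie in the ball of radius $\max(a,a')$ about $v$. For a retained type we have $\sigma_{\max(a,a')}\le1$, so \eqref{eq:kl} gives $\E\|\calM_{aa'}(S-C)\|\lesssim\sigma_{\max(a,a')}$. Summing over types,
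\begin{equation}\label{eq:sum}
\E\|\widehat C-C\|\lesssim\sum_{a\ge a'\ge0}\min\{\rho^{a+a'},\sigma_a\}.
\end{equation}
Let $k_0$ be the least nonnegative integer with $\rho^{k_0}\le N^{-1/2}$. There are $O(\log^2(2N))$ terms with $a\le k_0$, each at most $\varepsilon_N(\calG)$. The others sum to $O(N^{-1/2})$, and $N^{-1/2}\le\varepsilon_N(\calG)$. This proves (b).

(c) Let $k$ be the largest integer with $(b/\rho^2)^k\le N$. Then $\rho^k\asymp\sqrt{b^k/N}\asymp N^{-\gamma}$. We have $V(k)\ge b^k$: either the tree has depth at least $k$, or $V(k)=q\ge N$. Theorem~\ref{thm:growth} gives the lower bound.

For the upper bound, $V(a)\le3b^a$ gives
\[
\sigma_a\le2\rho^kb^{(a-k)/2}+\sqrt{\log q/N}.
\]
We treat the two summands separately in \eqref{eq:sum}. As in (b), the second contributes $O(\log^2(2N)\sqrt{\log q/N})$. This is $O(N^{-\gamma})$, because $\sqrt{\log q/N}\le N^{-1/4-\gamma/2}$ and $\gamma<1/2$.

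For the first summand, the terms with $a>k$ contribute $O(\rho^k)$. The terms with $a=k-j$ contribute at most
\[
2\rho^k\sum_{a'\ge0}\min\{\rho^{a'-j},b^{-j/2}\}\le2\rho^k\Big\{(j+1)b^{-j/2}+b^{-j/4}\sum_{i\ge1}\rho^{i/2}\Big\}.
\]
Here we bounded the minimum by the geometric mean when $a'>j$. The sum over $j\ge0$ is $O(\rho^k)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If (ii) holds, apply Theorem~\ref{thm:band}(a) with $k=k_0=O(\log N)$. Then $\rho^k\le N^{-1/2}$ and $V(k)\le\bar V(k)=N^{o(1)}$, which gives (i).

Suppose (ii) fails. The function $\bar V$ is submultiplicative, so Fekete's lemma gives $b>1$ with $\bar V(k)\ge b^k$ for all $k$. Let $\calG\in\mathbb G$ be the subgraph induced on a ball of radius $k$ with at least $b^k$ nodes. Then $V(k)=q\ge b^k$, and $\log q=O(k)$ because degrees are bounded. Take $N=\lfloor(b/\rho^2)^k\rfloor$. Theorem~\ref{thm:growth} gives $R_N(\calG)\gtrsim\rho^k$, which is of order $N^{-\gamma}$ with $\gamma=\log(1/\rho)/\log(b/\rho^2)<1/2$. As $k\to\infty$, this contradicts (i) for any $\epsilon<1/2-\gamma$.
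\end{proof}

\section{Proof of Theorem~\ref{thm:ps}}

\begin{proof}
A minimizer in Step 2 exists, because $\Omega$ ranges over a compact set and the objective tends to infinity with $\|\Lambda\|$. The operator $L$ is invertible on $H_0^q$ and $\widehat\Omega$ is local, so $\widehat C$ conforms to $\calG$ by Lemma~\ref{lem:rep}. From now on, extend $\widehat\Omega$ by the identity, and extend $\widehat\Lambda$ and $L$ by zero. Put $\widehat T=\widehat\Omega^{-1}$, $\Theta=I_q\otimes\widehat\Lambda$, $\delta=|S-C|$ and $\nu=d+1$.

\emph{Step 1: the moment equation.} Let $C=\sum_l\Sigma_l\otimes\phi_l\phi_l^*$ satisfy \eqref{eq:sandwich}, and put $\lambda_l=\langle\phi_l,\Lambda\phi_l\rangle$. Then $\lambda_lI\preceq\Sigma_l\preceq\kappa\lambda_lI$, so we may replace $\Lambda$ by $\sum_l\lambda_l\phi_l\phi_l^*$. The operator $T$ of Lemma~\ref{lem:rep} then commutes with $\bL$, which gives \eqref{eq:moment}.

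We use two elementary bounds. If $A$ is local and $\|A\|\le1$, then $|AX|\le\sqrt\nu\,|X|$ and $|XA|\le\sqrt\nu\,|X|$. Indeed, each block of $AX$ is a contraction applied to a stack of at most $\nu$ blocks of $X$, and the other case follows by taking adjoints. If $X$ is local, the Schur test gives $\|X\|\le\nu|X|$.

The compression of $(\Omega,\Lambda)$ to $H_0$ is feasible. By \eqref{eq:moment}, its residual is the compression of $\Omega(S-C)$. Hence $F=\widehat\Omega S-\Theta$ satisfies $|F|\le\sqrt\nu\,\delta$.

\emph{Step 2: from blocks to the whole operator.} By \eqref{eq:moment}, the operator
\[
Z=(\widehat\Omega C-\Theta)\Omega=\widehat\Omega\bL-\Theta\Omega
\]
is local. Also $Z=\{F-\widehat\Omega(S-C)\}\Omega$, so $|Z|\le2\nu\delta$, and thus $\|Z\|\le2\nu^2\delta$. We have $C-\widehat T\Theta=\widehat TZT$ and $\|L^2-\Theta\|\le1/N$. Since $C$ is self-adjoint,
\begin{equation}\label{eq:sym}
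\big\|C-\tfrac12(\widehat TL^2+L^2\widehat T)\big\|\le2\kappa^2\nu^2\delta+\kappa/N .
\end{equation}

\emph{Step 3: passing to $L\widehat TL$.} Write $\partial X=LX-XL$. Then
\[
\tfrac12(\widehat TL^2+L^2\widehat T)-\widehat C=\tfrac12\partial^2\widehat T .
\]
The operator $\widehat\Omega$ commutes with the projection on $H_0^q$, and $\widehat\Omega S\widehat\Omega$ is self-adjoint. Therefore
\[
L^2\widehat\Omega-\widehat\Omega L^2=\Theta\widehat\Omega-\widehat\Omega\Theta=\widehat\Omega F^*-F\widehat\Omega,
\]
and each block of this operator has Frobenius norm at most $2\nu\delta$.

Work in an eigenbasis of the common diagonal block of $L^2$, with eigenvalues $\mu_l\ge0$. The last commutator multiplies entry $(l,l')$ of each block of $\widehat\Omega$ by $\mu_l-\mu_{l'}$. The map $\partial^2$ multiplies the same entry by $(\sqrt{\mu_l}-\sqrt{\mu_{l'}})^2\le|\mu_l-\mu_{l'}|$. Thus $|\partial^2\widehat\Omega|\le2\nu\delta$. Since $\partial^2\widehat\Omega$ is local, $\|\partial^2\widehat\Omega\|\le2\nu^2\delta$.

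On the complexified space, Taylor's formula for $t\mapsto e^{\mathrm itL}\widehat\Omega e^{-\mathrm itL}$ gives
\[
t\|\partial\widehat\Omega\|\le2+\tfrac12t^2\|\partial^2\widehat\Omega\|\qquad\text{for all }t>0 .
\]
Hence $\|\partial\widehat\Omega\|^2\le4\|\partial^2\widehat\Omega\|$. Since $\partial$ obeys the product rule,
\[
\partial^2\widehat T=2\widehat T(\partial\widehat\Omega)\widehat T(\partial\widehat\Omega)\widehat T-\widehat T(\partial^2\widehat\Omega)\widehat T .
\]
It follows that $\|\partial^2\widehat T\|\le9\kappa^3\|\partial^2\widehat\Omega\|\le18\kappa^3\nu^2\delta$. Together with \eqref{eq:sym}, this proves \eqref{eq:det}.

For $N\ge\log q$, the risk bound follows from \eqref{eq:det} and \eqref{eq:hs}. For smaller $N$, use the zero estimator. The matching lower bound is in Theorem~\ref{thm:growth}.
\end{proof}

\end{document}
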